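\documentclass{scrartcl}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{xcolor}
\usepackage{empheq}
\usepackage{mdframed}
\usepackage{hyperref}

\definecolor{myblue}{rgb}{.8, .8, 1}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{Prox}
\def\RR{{\mathbb R}}

\newmdtheoremenv{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A short proof of the convergence rate of the three operator splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The three operator splitting of Davis and Yin minimizes a sum of three convex functions, one of which is $L$-smooth. For every step size below $2/L$, the squared norm of its gradient mapping decays as $\mathcal{O}(1/k)$. We derive this rate, with the constant of \citet{pedregosa2016}, by adding one tangent inequality for each function and symmetrizing. The proof needs neither the cocoercivity of the gradient (the Baillon--Haddad theorem) nor Young's inequality.
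\end{abstract}

\section{Introduction}

This note concerns the problem
\begin{empheq}[box=\mybluebox]{equation}\tag{OPT}\label{eq:opt}
  \argmin_{x \in \RR^p}\; f(x) + g(x) + h(x) \quad,
\end{empheq}
in which all three terms are convex, $f$ is smooth, and each of $g$ and $h$ has a computable proximal operator. A typical instance is a smooth loss with two penalties or constraints.

The three operator splitting of \citet{davis2017} handles the terms one at a time. Given a step size $\gamma>0$, it sends a point $y$ to the point $y^+$ defined by
\begin{empheq}[box=\mybluebox]{equation}\tag{ALG}\label{eq:alg}
  \begin{aligned}
  x &= \prox_{\gamma g}(y),  \\
  z &= \prox_{\gamma h}(2 x - y - \gamma \nabla f(x)), \\
  y^+ &= y - x + z .
  \end{aligned}
\end{empheq}
Its special cases include proximal gradient descent ($g=0$) and the Douglas--Rachford method ($f=0$).

\citet[Theorem 1]{pedregosa2016} gave an explicit $\mathcal{O}(1/k)$ bound on the squared residual $\|x-z\|^2$ after $k$ steps. The bound also follows from the averagedness of the map $y\mapsto y^+$ \citep[Proposition 2.1]{davis2017}, and from the estimates in the direct convergence proof of \citet[Lemma 3.2 and Theorem 3.3]{aragon2022}. These are the simplest proofs we know of, and each has three stages. First, the firm nonexpansiveness of the proximal operators, or the monotonicity of the subdifferentials, gives an inequality with a leftover gradient term. Second, that term is estimated through the cocoercivity of $\nabla f$, which is the theorem of \citet{baillon1977}. Third, Young's inequality removes the remaining gradients. The approaches through conical averagedness \citep{dao2021} and scaled relative graphs \citep{lee2022} also start from cocoercivity.

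Here we replace the three stages by a single sum. The idea is to evaluate $f$ at two auxiliary points, placed so that the gradient cancels exactly and no gradient term is left to estimate. The resulting inequality is that of Davis and Yin, and the passage from it to the rate is standard \citep{he2015,davis2016}. Our contribution is the proof of the inequality.

\section{Analysis}

We work under the following hypotheses.
\begin{itemize}
  \item[\bfseries (A1)] $f:\RR^p\to\RR$ is convex and has an $L$-Lipschitz gradient, with $L>0$.
  \item[\bfseries (A2)] $g,h:\RR^p\to\RR\cup\{+\infty\}$ are convex. As usual they are proper and lower semicontinuous, so that \eqref{eq:alg} is well defined.
\end{itemize}

The rate rests on two basic facts. The first is the optimality condition for the proximal operator of $\varphi\in\{g,h\}$ \citep[Proposition 12.26]{bauschke2011}: we have $a=\prox_{\gamma\varphi}(c)$ if and only if $c-a\in\gamma\partial\varphi(a)$, that is,
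\begin{equation}\label{eq:prox}
  \gamma\varphi(a)-\gamma\varphi(b)\le\langle c-a,\,a-b\rangle\qquad\text{for all } b.
\end{equation}
In particular, $\varphi(a)$ is then finite. The second is the pair of tangent bounds
\begin{equation}\label{eq:tangent}
  0\le f(b)-f(a)-\langle\nabla f(a),\,b-a\rangle\le\frac L2\|b-a\|^2\qquad\text{for all } a,b.
\end{equation}
The lower bound is convexity. The upper bound holds because the middle expression equals $\int_0^1\langle\nabla f(a+t(b-a))-\nabla f(a),\,b-a\rangle\,dt$, whose integrand is at most $Lt\|b-a\|^2$.

\begin{definition}[Gradient mapping]
Following \citet{pedregosa2016}, and with the notation of \eqref{eq:alg}, we set
$$
G(y):=\frac1\gamma(y-y^+)=\frac1\gamma(x-z)\quad.
$$
\end{definition}

The rate is expressed in terms of a zero $y^*$ of $G$. The following known lemma \citep[Lemma 2.2]{davis2017} says when there is one. It plays no part in the proof of the bound.

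\begin{lemma}[Zeros of the gradient mapping]\label{lemma:zeros}
$G$ has a zero if and only if $0\in\nabla f(x)+\partial g(x)+\partial h(x)$ for some $x$.
\end{lemma}
\begin{proof}
The equation $G(y)=0$ means that the two proximal steps return the same point $x$, that is,
$$
y-x\in\gamma\partial g(x)\qquad\text{and}\qquad x-y-\gamma\nabla f(x)\in\gamma\partial h(x)\quad.
$$
Adding these inclusions proves one direction. Conversely, if $u\in\partial g(x)$ and $-u-\nabla f(x)\in\partial h(x)$, then both inclusions hold for $y=x+\gamma u$.
\end{proof}

{\bfseries Remark}. Every solution of \eqref{eq:opt} satisfies the condition of Lemma~\ref{lemma:zeros} if the relative interiors of the domains of $g$ and $h$ meet, since then $\partial(f+g+h)=\nabla f+\partial g+\partial h$ \citep[Theorem 23.8]{rockafellar1970}. \citet{pedregosa2016} uses this sum rule implicitly to obtain $y^*$ from a solution. Without it $y^*$ may not exist: take $f=0$, $g(t)=-\sqrt t$ with domain $[0,\infty)$, and $h$ the indicator function of $\{0\}$. We prove the bound for every zero $y^*$, and hence in every case in which its right-hand side is defined.

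\medskip
{\bfseries Outline of the proof}. Lemma~\ref{lemma:two_point} compares the steps taken from two arbitrary points. Theorem~\ref{thm:rate} follows by comparing each iterate with its successor and with $y^*$.

\begin{lemma}[Two-point inequality]\label{lemma:two_point}
For all $y,\tilde y\in\RR^p$,
$$
\|y^+-\tilde y^+\|^2+\gamma^2\Big(1-\frac{\gamma L}{2}\Big)\|G(y)-G(\tilde y)\|^2\le\|y-\tilde y\|^2\quad.
$$
\end{lemma}
\begin{proof}
Mark with a tilde the points that \eqref{eq:alg} computes from $\tilde y$, and put
$$
d=\gamma G(y)-\gamma G(\tilde y)=(x-\tilde x)-(z-\tilde z),\qquad w=x-\frac d2,\qquad \tilde w=\tilde x+\frac d2\quad.
$$
Then $w-\tilde w=z-\tilde z$, and we have
\begin{align*}
\gamma g(x)-\gamma g(\tilde x)&\le\langle y^+-z,\;x-\tilde x\rangle,\\
\gamma h(z)-\gamma h(\tilde z)&\le\langle x-y^+-\gamma\nabla f(x),\;z-\tilde z\rangle,\\
\gamma f(w)-\gamma f(\tilde w)&\le\langle\gamma\nabla f(x),\;z-\tilde z\rangle+\frac{\gamma L}{8}\|d\|^2.
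\end{align*}
The first two lines are \eqref{eq:prox} for the two proximal steps, after substituting $y=y^++x-z$. The third is \eqref{eq:tangent} at $a=x$, using the upper bound for $b=w$ and the lower bound for $b=\tilde w$. The gradient cancels when we add the right-hand sides, which sum to
$$
\langle y^+,d\rangle+\big(\langle z,\tilde x\rangle-\langle\tilde z,x\rangle\big)+\frac{\gamma L}{8}\|d\|^2\quad.
$$
Now exchange $y$ and $\tilde y$. This turns $d$ into $-d$ and swaps $w$ with $\tilde w$, so the three left-hand sides and the term in parentheses change sign. Adding the two versions leaves
$$
0\le\langle y^+-\tilde y^+,d\rangle+\frac{\gamma L}{4}\|d\|^2\quad.
$$
Since $y-\tilde y=(y^+-\tilde y^+)+d$, we conclude that
\begin{align*}
\|y-\tilde y\|^2&=\|y^+-\tilde y^+\|^2+2\langle y^+-\tilde y^+,d\rangle+\|d\|^2\\
&\ge\|y^+-\tilde y^+\|^2+\Big(1-\frac{\gamma L}{2}\Big)\|d\|^2.\qedhere
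\end{align*}
\end{proof}

{\bfseries Remark}. For $f=0$, this computation is the monotonicity of the splitting operator of \citet{eckstein1992}. Combining the two bounds in \eqref{eq:tangent} at a common base point is also classical (see \citealp[Lemma B.1]{valkonen2017}), and sums of tangent inequalities underlie analyses of \eqref{eq:alg} in function values, such as that of \citet{pedregosa2018}. What we add is the choice of $w$ and $\tilde w$. The natural choice $z,\tilde z$ also cancels the gradient, but it leaves the error $\frac{\gamma L}{2}(\|x-z\|^2+\|\tilde x-\tilde z\|^2)$, which is not controlled by $d$. The cancellation survives any common translation of the two points, so we translate them until their midpoint is that of $x$ and $\tilde x$.

\medskip
\begin{theo}[Sublinear convergence]\label{thm:rate}
Assume (A1), (A2) and $0<\gamma<2/L$. Let $y^*$ be any zero of $G$, let $y^0\in\RR^p$, and set $y^{k+1}=(y^k)^+$. Then for every integer $k\ge0$,
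$$
\|G(y^k)\|^2\le\frac{2\|y^0-y^*\|^2}{\gamma^2(2-\gamma L)(k+1)}\quad.
$$
\end{theo}
\begin{proof}
Let $\kappa=\gamma^2(1-\gamma L/2)>0$. Lemma~\ref{lemma:two_point} for the pair $(y^i,y^{i+1})$ gives $\|y^{i+1}-y^{i+2}\|\le\|y^i-y^{i+1}\|$, so $\|G(y^i)\|$ is nonincreasing. As $(y^*)^+=y^*$, the lemma for the pair $(y^i,y^*)$ then gives
$$
\kappa\|G(y^k)\|^2\le\kappa\|G(y^i)\|^2\le\|y^i-y^*\|^2-\|y^{i+1}-y^*\|^2\qquad(0\le i\le k).
$$
Summing over $i$ yields $(k+1)\,\kappa\,\|G(y^k)\|^2\le\|y^0-y^*\|^2$.
\end{proof}

The argument also explains why two stages of the earlier proofs can be dropped together. Write $q=\nabla f(x)-\nabla f(\tilde x)$ and use an arbitrary shift $s$ in place of $d/2$. The symmetrized inequality for $f$ alone then reads
$$
\langle q,\,x-\tilde x\rangle\ge2\langle q,s\rangle-L\|s\|^2\quad.
$$
Maximizing over $s$ raises the right-hand side to $\|q\|^2/L$. This is cocoercivity, by a variant of its textbook proof \citep[Theorem 2.1.5]{nesterov2004}. Young's inequality, in the form $\|q\|^2/L\ge\langle q,d\rangle-\frac L4\|d\|^2$, then lowers it back to its value at $s=d/2$. Thus the third stage undoes the second, and choosing $s=d/2$ from the start removes both. This shortcut uses the values of $f$, so it applies to \eqref{eq:opt} but not to the general monotone inclusions of \citet{davis2017}, where cocoercivity is a hypothesis.

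\begin{thebibliography}{99}

\bibitem[Arag\'on-Artacho and Torregrosa-Bel\'en(2022)]{aragon2022}
F.~J. Arag\'on-Artacho and D.~Torregrosa-Bel\'en.
A direct proof of convergence of Davis--Yin splitting algorithm allowing larger stepsizes.
\emph{Set-Valued and Variational Analysis}, 30, 2022. arXiv:2108.01318.

\bibitem[Baillon and Haddad(1977)]{baillon1977}
J.-B. Baillon and G.~Haddad.
Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones.
\emph{Israel Journal of Mathematics}, 26, 1977.

\bibitem[Bauschke and Combettes(2011)]{bauschke2011}
H.~H. Bauschke and P.~L. Combettes.
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.

\bibitem[Dao and Phan(2021)]{dao2021}
M.~N. Dao and H.~M. Phan.
An adaptive splitting algorithm for the sum of three operators. arXiv:2104.05460, 2021.

\bibitem[Davis and Yin(2016)]{davis2016}
D.~Davis and W.~Yin.
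Convergence rate analysis of several splitting schemes.
In \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}. Springer, 2016. arXiv:1406.4834.

\bibitem[Davis and Yin(2017)]{davis2017}
D.~Davis and W.~Yin.
A three-operator splitting scheme and its optimization applications.
\emph{Set-Valued and Variational Analysis}, 25, 2017. Preprint arXiv:1504.01032, 2015. Result numbers refer to the journal version.

\bibitem[Eckstein and Bertsekas(1992)]{eckstein1992}
J.~Eckstein and D.~P. Bertsekas.
On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators.
\emph{Mathematical Programming}, 55, 1992.

\bibitem[He and Yuan(2015)]{he2015}
B.~He and X.~Yuan.
On the convergence rate of Douglas--Rachford operator splitting method.
\emph{Mathematical Programming}, 153, 2015.

\bibitem[Lee et~al.(2022)]{lee2022}
J.~Lee, S.~Yi, and E.~K. Ryu.
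Convergence analyses of Davis--Yin splitting via scaled relative graphs. arXiv:2207.04015, 2022.

\bibitem[Nesterov(2004)]{nesterov2004}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Pedregosa(2016)]{pedregosa2016}
F.~Pedregosa.
On the convergence rate of the three operator splitting scheme. arXiv:1610.07830, 2016.

\bibitem[Pedregosa and Gidel(2018)]{pedregosa2018}
F.~Pedregosa and G.~Gidel.
Adaptive three operator splitting.
In \emph{International Conference on Machine Learning}, 2018. arXiv:1804.02339.

\bibitem[Rockafellar(1970)]{rockafellar1970}
R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Valkonen(2017)]{valkonen2017}
T.~Valkonen.
Testing and non-linear preconditioning of the proximal point method. arXiv:1703.05705, 2017.

\end{thebibliography}

\end{document}
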